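# Quantum algorithm for high-accuracy equilibrium computation in linear Arrow–Debreu markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computer can approximate the equilibrium of a linear Fisher market without reading all the valuations. The known speedup, however, decays polynomially with the accuracy and requires budgets that are fixed in advance. We give a quantum algorithm for linear Arrow–Debreu exchange markets, where budgets depend on prices. Let $N$ be the total number of agents, goods and nonzero endowments. Given quantum query access to the valuations, QRAM and unit-cost arithmetic, the algorithm outputs explicit prices and an explicit allocation that form an $\varepsilon$-approximate equilibrium in time $N^{3/2}\,\mathrm{polylog}(N/\varepsilon)$. For $n$ agents who own one good each, this is $\tilde O(n^{3/2})$ for arbitrary dense valuations. At inverse-polynomial accuracy this bound is optimal up to logarithmic factors, and every classical algorithm needs $\Omega(n^2)$ queries.

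## 1 Introduction

In an exchange economy, agents sell what they own and spend the proceeds on what they prefer. Prices are in *competitive equilibrium* when these trades clear the market [2]. For linear utilities, Gale [3] characterized when an equilibrium exists. One can be found in polynomial time by the ellipsoid method [4], by interior point methods [5] or combinatorially [6], and even in strongly polynomial time [8]. See [7] for the convex formulations.

The Fisher market is the special case in which incomes are fixed. It can be solved by proportional response dynamics [9], and dense instances can be solved to high accuracy in nearly linear time [10]. With $n$ buyers and $m$ goods, even linear time means reading $nm$ valuations.

Huang and Rebentrost [1] showed that a quantum computer can avoid this cost. Their algorithm optimizes the Eisenberg–Gale (EG) objective of a linear Fisher market to error $\varepsilon$ in time $\tilde O(\sqrt{mn\max(m,n)}/\varepsilon^2)$, and provides query and sample access to the bids. For $m=n$, the bound stops being sublinear at $\varepsilon=n^{-1/4}$. They ask whether other methods give larger speedups. They consider interior point methods an unlikely route, because the linear systems involved can be ill-conditioned.

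There is reason to doubt that a speedup survives at high accuracy. For the related problem of matrix scaling it does not [13]. The quantum interior point method of Apers and Gribling [11] is sublinear when the number of constraints is a large power of the number of variables, whereas a market has only quadratically many constraints. Cutting planes solve bipartite matching with $\tilde O(n^{3/2})$ quantum queries [12], but that result does not give a sublinear runtime.

In this work, we show that the speedup survives at high accuracy and extends to exchange markets. Our algorithm runs in time $N^{3/2}\,\mathrm{polylog}(N/\varepsilon)$, where $N$ counts agents, goods and nonzero endowments (Theorem 6). As in [1], we assume quantum query access to the valuations, QRAM and the arithmetic model. The runtime involves no condition number and no bound on the range of the valuations. The allocation has $\tilde O(N)$ nonzero entries, so it is written out in full. We know of no earlier algorithm for linear exchange markets whose runtime is sublinear in the size of the valuation matrix. Table 1 gives a comparison.

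| Algorithm | Market | Model | Runtime | Output |
|---|---|---|---|---|
| Proportional response [9] | Fisher | classical | $\tilde O(n^2/\varepsilon)$ | explicit |
| Jiang et al. [10] | Fisher | classical | $\tilde O(n^2)$ | explicit |
| Huang and Rebentrost [1] | Fisher | quantum | $\tilde O(n^{3/2}/\varepsilon^2)$ | query and sample access |
| Ye [5] | exchange | classical | $O(n^4\log(1/\varepsilon))$ | explicit |
| **Theorem 6, Corollary 6.1** | **exchange, Fisher** | **quantum** | $\tilde O(n^{3/2})$ | **explicit** |
| Theorem 7 | exchange | quantum | $\Omega(n^{3/2})$ | explicit |
| Theorem 7 | exchange | classical | $\Omega(n^2)$ | explicit |

**Table 1.** *Main results* for $n$ agents and $n$ goods, with one good per agent in the exchange case. Earlier bounds use the accuracy measure of the cited paper, and we suppress logarithmic dependence on input magnitudes. Corollary 6.1 uses the measure of [1].

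The algorithm follows an interior path in the square roots of the prices, and it solves all linear systems classically. Only $\tilde O(N)$ constraints ever carry weight. Each of its $\tilde O(\sqrt N)$ steps adds weight to a random batch of up to $\tilde O(\sqrt N)$ constraints that are at risk of being violated. The central observation is that *the normalization that makes a step safe also bounds the Euclidean norm of the sampling rates by a constant*. For such rates, we draw an entire batch at essentially the cost of one Grover search.

We build on several known ideas.

- Weighting constraints by leverage-type scores goes back to Vaidya [14], and Lee and Sidford [15] used it to obtain $\tilde O(\sqrt{\mathrm{rank}})$ iterations.
- Random central path steps controlled by a potential appear in [16, 17]. Batch sampling guided by a potential appears in [18].
- Estimating scores by random projection is due to [19], and was combined with quantum search in [20, 11].
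- Absorbing the nonlinear error of a step into slack variables follows Andersen and Ye [21].

## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The $k$-th standard basis vector is $\mathbf 1_k$. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. The letter $C$ denotes an absolute constant that may change from line to line.

**Quantum computation.** We have quantum query access to the valuations, that is, a unitary $|i,j\rangle|0\rangle\mapsto|i,j\rangle|v_{ij}\rangle$ and its inverse. A QRAM [22] stores a classical vector of length $d$ in time $\tilde O(d)$, and then answers such queries to it in polylogarithmic time. In the arithmetic model, arithmetic operations, square roots, controlled rotations and uniform or Gaussian random draws have unit cost.

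We use two standard facts. If a circuit succeeds with probability $\sin^2\vartheta$ and $k$ is odd, amplitude amplification [23] uses it $O(k)$ times and succeeds with probability $\sin^2(k\vartheta)$, with the same output distribution on success. The maximum of $m$ numbers can be found in time $\tilde O(\sqrt m)$ [24].

**Linear systems.** A nonsingular M-matrix has the form $sI-A$, where $A$ is entrywise nonnegative with spectral radius below $s$. Every matrix with nonpositive off-diagonal entries and positive definite symmetric part is one.

**Theorem 1** (M-matrix solver; Theorem 2 of [25], using [26] as its subroutine). *Let $Y=sI-A$ be a nonsingular $d\times d$ M-matrix, and let a bound $U\ge s\max(\|Y^{-1}\|_{1\to1},\|Y^{-1}\|_{\infty\to\infty})$ be given. A classical randomized algorithm finds $x$ with $|Yx-b|\le\epsilon|b|$, with high probability, in time $\mathrm{nnz}(Y)\,\mathrm{polylog}(dU/\epsilon)$.*

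The residual can be checked, so repetition reduces the failure probability as needed.

**Exchange market equilibrium.** There are $n$ agents and $m$ divisible goods. Agent $i$ owns $\omega_{ij}\ge0$ units of good $j$, with $\sum_i\omega_{ij}=1$. The nonzero endowments are given as a list, and
$$N=n+m+\mathrm{nnz}(\omega).$$
Agent $i$ has utility $u_i(x_i)=\sum_jv_{ij}x_{ij}$, where $v_{ij}\ge0$ and every agent values some good. At prices $p>0$, its income and the least cost of one unit of its utility are
$$B_i(p)=\sum_j\omega_{ij}p_j,\qquad \beta_i(p)=\min_{j:\,v_{ij}>0}p_j/v_{ij}.$$
The best utility it can afford is $B_i/\beta_i$. We will often use $\beta_iu_i(x_i)\le\langle p,x_i\rangle$ and $\sum_iB_i=\|p\|_1$.

**Definition 1** ($\varepsilon$-equilibrium; cf. [27]). Prices $p>0$ and an allocation $x\ge0$ form an *$\varepsilon$-equilibrium* if

- (a) $\sum_ix_{ij}\le1$ for every good $j$;
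- (b) $\langle p,x_i\rangle\le B_i(p)$ for every agent $i$;
- (c) $u_i(x_i)\ge(1-\varepsilon)B_i(p)/\beta_i(p)$ for every agent $i$.

*Note.* Summing (c) shows that the unsold goods are worth at most $\varepsilon\|p\|_1$, so $\varepsilon=0$ gives an exact equilibrium. If all $v_{ij}\in[1/U,1]$ and $\varepsilon<1/(2m)$, then at most $2mU\varepsilon$ units of any one good are unsold. To see this, let $j$ be the most expensive good. A price below $p_j/(2U)$ would give $\beta_iv_{ij}\le p_j/2$ for all $i$. Then $\sum_i\beta_iu_i\le\|p\|_1-p_j/2$, contradicting (c). Hence every price is at least $\|p\|_1/(2mU)$.

Call a market *simple* if each agent $i$ owns just one good $o(i)$, in an amount $\omega_i>0$. For $p>0$ and $x\ge0$ satisfying (a), define the *deficit*
$$\mathrm{def}(p,x)=\frac1{\|p\|_1}\sum_i\max\{0,\;B_i(p)-\beta_i(p)u_i(x_i)\}.$$

**Lemma 2.** *Let $\varepsilon\in(0,1/2)$. From a linear exchange market one can build, in time $O(N)$, a simple market with $O(N)$ agents and $m+1$ goods, each of whose valuations takes at most one query. Any solution of it with deficit at most $\varepsilon^2/(36n)$ can be converted into an $\varepsilon$-equilibrium of the original market in time $\tilde O(N+\mathrm{nnz}(x))$.*

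The proof is in Appendix B.

## 3 Sampled path-following dynamics

This section describes a classical random process on a simple market. Rescaling an agent's valuations does not change the deficit, so we assume that $\alpha_{ij}=\sqrt{v_{ij}}$ satisfies $\max_j\alpha_{ij}=1/2$.

Let $V$ be the disjoint union of the goods and the agents, and let $d=|V|$. The variable is $z=(P,Q)\in\mathbb R^V$, where $P_j$ stands for $\sqrt{p_j}$ and $Q_i$ for $\sqrt{\beta_i}$. The set $E$ of constraints consists of all $k\in V$ and all pairs $(i,j)$. We put $M=|E|\le d^2$ and
$$a_k=\mathbf 1_k,\qquad a_{ij}=\mathbf 1_j-\alpha_{ij}\mathbf 1_i,\qquad s_e=\langle a_e,z\rangle .$$
Define $F(z)\in\mathbb R^V$ by
$$F_j(z)=P_j,\qquad F_i(z)=-\omega_iP_{o(i)}^2/Q_i .$$
Setting $y_{ij}=P_jx_{ij}$ turns an equilibrium into a solution of $F(z)=\sum_ey_ea_e$ with $y,s\ge0$. We follow a regularized form of this equation.

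**Definition 2** (State). A *state* is a triple $(t,z,y)$ with $t\ge1/2$, all $s_e>0$, $y\in\mathbb R^E_{\ge0}$, $y_k>0$ for $k\in V$, and
$$tF(z)+z=\sum_{e\in E}y_ea_e.\tag{1}$$
Its *weights* are $w_e=y_es_e$, with total $W$. We set
$$\bar a_e=a_e/s_e,\qquad H=\sum_ew_e\bar a_e\bar a_e^\top,\qquad \hat a_e=H^{-1/2}\bar a_e,\qquad r_e=|\hat a_e|^2,$$
and call $r_e$ the *risk* of constraint $e$.

A move of $H$-norm one changes $s_e$ by a relative amount of at most $\sqrt{r_e}$, even when $w_e=0$. Since $\langle F(z),z\rangle=0$, equation (1) gives
$$|z|^2=W.\tag{2}$$

It suffices to reach any state with large $t$, by the following lemma, proved in Appendix B.

**Lemma 3.** *For every state, $p_j=P_j^2$ and $x_{ij}=y_{ij}/((t+1)P_j)$ satisfy (a) and have deficit at most $10d/t$.*

Fix a target $t_*\ge2$ and set
$$q=\lceil C_0\log(dt_*)\rceil,\quad \theta=\frac{\theta_0}{q^2},\quad \eta=\frac\theta{400},\quad T=\Big\lceil\frac{12\sqrt d\,q^2}{\eta^2}\Big\rceil,\quad \bar W=3T\sqrt d,\quad h=\frac\eta{\sqrt{\bar W}}.$$
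Here $\theta_0$ is a small absolute constant, and $C_0$ is a large one chosen afterwards. In particular, $0.9^q$ is smaller than any inverse polynomial in $d$ and $T$ that we need. Call a state *safe* if
$$r_e\le10\ \ (e\in E),\qquad w_k\ge1/4\ \ (k\in V),\qquad W\le\bar W .$$

The *initial state* has $t=1/2$, $z_k=1$ for all $k$, $y_j=3/2$, $y_i=1-\omega_i/2$ and $y_{ij}=0$. It satisfies $W=d$, $w_k\ge1/2$ and $r_e\le4(2/3+1/2)<5$.

**Definition 3** (Batch). Given a state and $\kappa\in(0,1]$, let $K=4q^3$ and draw independent Gaussian vectors $g_1,\dots,g_K\sim\mathcal N(0,H^{-1})$. Put
$$\tilde\lambda_e=\kappa\,\frac{\big(\sum_{l=1}^K\langle g_l,\bar a_e\rangle^2\big)^q}{K(K+2)\cdots(K+2q-2)}.\tag{3}$$
A *$\kappa$-batch* is a vector $\xi\in\mathbb Z_{\ge0}^E$ whose entries, given the $g_l$, are independent Poisson variables with means $\tilde\lambda_e$.

The denominator in (3) is the $q$-th moment of a $\chi^2_K$ variable. Therefore $\mathbb E\xi_e$ is exactly
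$$\lambda_e:=\kappa r_e^q .$$

The value of $\kappa$ sets the size of a step. Write $t'=(1+h)t$, let $F'$ be the Jacobian of $F$, and define
$$J=H+I+t'F'(z),\qquad \gamma=\sum_e\lambda_e\bar a_e,\qquad G=\sum_e\lambda_e\hat a_e\hat a_e^\top,$$
$$D(\kappa)=\big(\gamma^\top J^{-1}\gamma+\|G\|_F^2\big)^{1/2}.$$
The matrix $J$ need not be symmetric. However, differentiating $F$ and using $\sum_{i:o(i)=j}\omega_i=1$ gives
$$S:=\frac{J+J^\top}2=H+I+\sum_ic_ic_i^\top,\qquad c_i=\sqrt{t'\omega_i}\,\Big(\mathbf 1_{o(i)}-\frac{P_{o(i)}}{Q_i}\mathbf 1_i\Big).\tag{4}$$
This positivity is the reason for taking square roots. It shows that $D(\kappa)$ is well defined, and $D(\kappa)$ is proportional to $\kappa$. Call $\kappa\in(0,1]$ *calibrated* if $D(\kappa)\le4$ and either $D(\kappa)\ge1$ or $\kappa=1$.

**Definition 4** (Sampled update). Given a state and a batch $\xi$, put $\nu_{ij}=0$ and
$$\nu_k=\eta\,w_k^{-q-1}\Big/\Big(\sum_{l\in V}w_l^{-2q-2}\Big)^{1/2}\qquad(k\in V).$$
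Let
$$\Delta=\theta\xi+\nu,\qquad \delta=J^{-1}\Big(\sum_e\Delta_e\bar a_e-htF(z)\Big),\qquad \sigma_e=\langle\bar a_e,\delta\rangle .$$
The updated triple is $(t',z',y')$, where
$$z'=z+\delta,\qquad y'_{ij}=y_{ij}(1-\sigma_{ij})+\Delta_{ij}/s_{ij},$$
and the entries $y'_k$ for $k\in V$ are the unique values for which (1) holds.

**Theorem 4** (Convergence of the sampled dynamics). *Starting from the initial state, apply updates until $t\ge t_*$, each with a calibrated $\kappa$ and a fresh $\kappa$-batch. After each update, allow the result to be replaced by any state with the same $t$ whose entries $s_e$ and $y_e$ differ from it by factors within $1\pm1/(10qT)$.*

*At most $T$ updates are made. With probability at least $0.99$, every iterate is a safe state in which $y$ has $O(qT\sqrt d)$ nonzero entries.*

The proof, in Appendix C, tracks $\sum_er_e^q$. To first order, adding weight to risky constraints has three effects. It moves $z$ away from them, it increases $H$ in their directions, and the move changes the contributions of the other constraints to $H$. We show that the first two effects outweigh the third by a constant margin. This margin pays for increasing $t$ and for the sampling noise.

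## 4 Quantum algorithm

An update touches only the $\tilde O(d)$ constraints of positive weight, except when it draws a batch. Finding $\sqrt d$ marked items among $M$ generally costs $d^{1/4}\sqrt M$ queries, which is too much. Our rates are more favorable. The condition $D(\kappa)\le4$ forces $|\lambda|\le9$ (Lemma C.1), so a large batch occurs only when there are many more candidates than samples. The next lemma, proved in Appendix A, exploits this.

**Lemma 5** (Quantum Poisson sampling). *Suppose we have quantum query access to $\lambda\in\mathbb R^M_{\ge0}$ and a number $\Lambda\ge\max(1,|\lambda|)$. One can list the nonzero entries of a vector of independent $\mathrm{Poisson}(\lambda_e)$ variables in expected time $\Lambda\sqrt M\,\mathrm{polylog}\,M$.*

> **Algorithm 1.** Quantum algorithm for linear exchange markets
>
> **Input:** quantum query access to $v$, the list of endowments, and $\varepsilon$.
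>
> 1. Build the simple market of Lemma 2. Normalize its valuations by quantum maximum finding, and store the scale factors in QRAM.
> 2. Set $t_*=360\,dn/\varepsilon^2$, where $n$ is the original number of agents. Take the initial state.
> 3. While $t<t_*$:
>    - (i) Form the sparse matrices $H$ and $J$, and store $z$ in QRAM.
>    - (ii) Find a calibrated $\kappa$ from $O(q^2)$ trial batches (Lemma D.1), each drawn as in (iii) and (iv).
>    - (iii) Compute $g_l=H^{-1}\sum_e\sqrt{w_e}\,\zeta_{le}\bar a_e$ for $l\le K$, with fresh standard Gaussians $\zeta_{le}$. Store them in QRAM.
>    - (iv) Draw $\xi$ from the rates (3) by Lemma 5, with $\Lambda=100$.
>    - (v) Apply the update of Definition 4.
> 4. Return the prices and allocation given by Lemmas 3 and 2.

**Theorem 6** (Quantum algorithm for linear exchange markets). *Let $\varepsilon\in(0,1/2)$. Consider a linear exchange market in which every agent values some good, with $N=n+m+\mathrm{nnz}(\omega)$. Assume quantum query access to $v$, QRAM and the arithmetic model. With probability at least $2/3$, Algorithm 1 outputs an $\varepsilon$-equilibrium with $\tilde O(N)$ nonzero entries, using $\tilde O(N)$ memory and time*
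$$N^{3/2}\,\mathrm{polylog}(N/\varepsilon).$$

*Proof.* We have $d=O(N)$, $q=O(\log(N/\varepsilon))$ and $T=\tilde O(\sqrt N)$. All linear systems are solved by Theorem 1.

By Lemmas D.1 and D.2, inverse-polynomial solver accuracy lets us couple the algorithm with a process covered by Theorem 4. While that process is safe, the coupling breaks only if a subroutine fails, a batch differs from its ideal version, $|\tilde\lambda|>99$, or the event $\mathcal G$ of Lemma C.3 fails. There are $\tilde O(N)$ such events. Each has as small an inverse-polynomial probability as we wish, using Lemma C.2 for the bound on $|\tilde\lambda|$.

Thus, with probability at least $0.9$, all iterates are safe and sparse and the last has $t\ge t_*$. By Lemma 3, its deficit is at most $10d/t_*=\varepsilon^2/(36n)$. Lemma 2 then gives an $\varepsilon$-equilibrium.

For the runtime, step 1 costs $\tilde O(d^{3/2})$. In each iteration, $H$ and $J$ have $\tilde O(d)$ nonzero entries, because each $a_e$ has at most two. An iteration solves $\tilde O(1)$ systems and loads $\tilde O(1)$ vectors into QRAM, at cost $\tilde O(d)$. Evaluating one rate in (3) takes $O(1)$ queries to $v$ and $\tilde O(1)$ other operations. Each of the $\tilde O(1)$ batches therefore takes expected time $\tilde O(\sqrt M)=\tilde O(d)$.

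The total is $\tilde O(Td)=\tilde O(N^{3/2})$. Stopping at a large constant multiple of this bound loses at most $0.1$ in success probability, by Markov's inequality. Only the current sparse state and $\tilde O(1)$ vectors of length $d$ are stored. ∎

We can now return to the problem of [1]. A Fisher market has budgets $B_i>0$ summing to one. A bid matrix $b\ge0$ with row sums $B_i$ gives buyer $i$ the share $b_{ij}/\sum_kb_{kj}$ of good $j$, with $0/0=0$. Its EG objective is $\Phi(b)=-\sum_iB_i\log u_i$, and $b^*$ denotes a minimizer.

**Corollary 6.1** (Fisher markets). *In the model of Theorem 6, for a linear Fisher market with $n$ buyers and $m$ goods, one can output sparse bids with $\Phi(b)-\Phi(b^*)\le\varepsilon$, with probability at least $2/3$, in time $(m+n)^{3/2}\,\mathrm{polylog}((m+n)/\varepsilon)$.*

*Proof.* Add a good $0$, called money, of which buyer $i$ owns $B_i$ and which no buyer values. Add a seller who owns all the other goods and values only money. Then $N=O(m+n)$. Compute an $\epsilon$-equilibrium with $\epsilon=\varepsilon/6$, scaled so that $p_0=1$.

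Condition (c) for the seller gives $\sum_{j\ge1}p_j\le1/(1-\epsilon)$. For any feasible allocation $x^*$, Jensen's inequality and (c) give
$$\sum_iB_i\log\frac{u_i(x_i^*)}{u_i(x_i)}\le\log\sum_i\frac{\beta_iu_i(x^*_i)}{1-\epsilon}\le\log\frac{\sum_{j\ge1}p_j}{1-\epsilon}\le-2\log(1-\epsilon).$$

Buyer $i$ spends between $(1-\epsilon)B_i$ and $B_i$ on the original goods. Scale these payments to bids with row sums $B_i$, so that $p_jx_{ij}\le b_{ij}\le p_jx_{ij}/(1-\epsilon)$. The resulting shares are at least $(1-\epsilon)x_{ij}$. Hence $\Phi(b)-\Phi(b^*)\le-3\log(1-\epsilon)\le\varepsilon$. ∎

## 5 Lower bounds

Standard search arguments show that the exponent $3/2$ is optimal and that the speedup is unconditional in the query model.

**Theorem 7.** *Let $0<\varepsilon<1/2$. Consider markets with $n$ agents in which agent $i$ owns good $i$ and $v_{ij}\in\{0,1\}$. Outputting an $\varepsilon$-equilibrium with probability $2/3$ requires $\Omega(n^{3/2})$ quantum queries, or $\Omega(n^2)$ classical queries, to the entries of $v$.*

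*Proof.* Let agent $i$ value only good $f(i)$. By (b) and (c), $f(i)$ is the unique good on which it spends more than half its income. An $\varepsilon$-equilibrium therefore determines $f$.

For the quantum bound, we use the adversary theorem of Ambainis [28]. Suppose inputs with different answers are related so that each has at least $\mu$ partners. Let $\ell_{x,e}$ count the partners of $x$ that differ from it in position $e$. If $\ell_{x,e}\ell_{y,e}\le\ell$ whenever partners $x,y$ differ in position $e$, then $\Omega(\mu/\sqrt\ell)$ queries are needed.

Take the answer to be the parity of $\sum_if(i)$, and relate inputs of opposite parity that differ in one row. Then $\mu\ge n\lfloor n/2\rfloor$. In a differing position, the input holding a $0$ has count $1$ and the other has count at most $n$. This gives $\Omega(n^{3/2})$.

For the classical bound, take $f$ uniformly at random and a deterministic algorithm making at most $n^2/100$ queries. Each of the first $n/2$ distinct queries to a row finds its $1$ with conditional probability at most $2/n$. With probability at least $0.9$, fewer than $n/5$ rows are solved this way. At most $n/50$ rows receive more than $n/2$ queries. Some row then has its $1$ uniformly distributed over at least $n/2$ unread positions. The success probability is at most $0.1+2/n$, and Yao's principle completes the proof. ∎

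## 6 Discussion

**Quasi-linear utilities.** Let the buyers in Corollary 6.1 value money at one per unit. The exchange market then describes a quasi-linear Fisher market. Within the same runtime, each buyer's value for its goods plus its unspent budget is within a factor $1-\varepsilon$ of the best available at the computed prices.

**Unbalanced markets and dense endowments.** Our runtime is sublinear only when $N^{3/2}$ is well below $nm$. For Fisher markets, ignoring logarithms, it improves on [1] when $\max(m,n)/\min(m,n)<\varepsilon^{-4}$. We do not prove optimality for very unequal $m$ and $n$, or for dense endowments.

**Accuracy.** Definition 1 bounds the violation of the equilibrium conditions. It does not assert that the prices are close to exact equilibrium prices, which need not exist under our assumptions [3].

**Practicality.** The algorithm needs fault-tolerant hardware and QRAM, and its logarithmic factors are large. We have not analyzed its bit complexity. Ill-conditioning, the concern raised in [1], costs only logarithmic factors here, because the quantum computer selects the constraints and a classical solver handles the linear algebra.

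## A Quantum subroutines

Amplitude amplification changes probabilities nonlinearly, while we need exact rates. We correct this with a Bernoulli factory [29].

*Proof of Lemma 5.* For each $\tau\in\{\Lambda,\Lambda/2,\dots\}$ with $\tau\ge3\Lambda/\sqrt M$, consider the class of indices with $\tau/2<\lambda_e\le\tau$. There are $O(\log M)$ classes, and we sample them independently.

Fix a class. A circuit with $O(1)$ queries picks a uniform index $e$ and, if $e$ is in the class, succeeds with probability $\lambda_e/\tau$. Since $\lambda_e\le2\lambda_e^2/\tau$ in the class, its success probability satisfies
$$\sin^2\vartheta\le2\Lambda^2/(M\tau^2).$$
Let $k$ be the largest odd integer at most $\tau\sqrt M/(3\Lambda)$. Then $k\ge\tau\sqrt M/(9\Lambda)$ and $k\vartheta\le\frac\pi2\cdot\frac{\sqrt2}3<\frac\pi4$. A *trial* is one amplified run. It costs $O(k)$ queries and succeeds with probability $s=\sin^2(k\vartheta)\le1/2$.

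The identity $\cos(2a\varphi)={}_2F_1(-a,a;\frac12;\sin^2\varphi)$ holds for $0\le\varphi<\pi/2$ [30]. With $a=1/k$ and $\varphi=k\vartheta$, it gives
$$\frac{k^2}4\sin^2\vartheta=\sum_{l\ge1}\pi_ls^l,\qquad \pi_1=\frac14,\quad \pi_{l+1}=\pi_l\,\frac{l^2-k^{-2}}{(l+\frac12)(l+1)}.$$
The coefficients are nonnegative. Letting $s\uparrow1$ in the identity shows that they sum to $\frac{k^2}4\sin^2\frac\pi{2k}<1$.

An *experiment* uses a random $L\in\{1,2,\dots,\infty\}$ with $\Pr[L=l]=\pi_l$. It runs trials until one fails or $L$ have succeeded. In the latter case it reports the index found by the first trial. We decide whether $L=l$ only after the $l$-th success. An experiment uses at most two trials in expectation, and it reports index $e$ of the class with probability exactly $k^2\lambda_e/(4M\tau)$.

Run a $\mathrm{Poisson}(4M\tau/k^2)$ number of experiments. By Poisson thinning, the numbers of reports of the indices are independent $\mathrm{Poisson}(\lambda_e)$ variables. The expected number of queries is $O(M\tau/k)=O(\Lambda\sqrt M)$.

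The remaining indices have $\lambda_e\le\tau_0:=3\Lambda/\sqrt M$. Draw $\mathrm{Poisson}(M\tau_0)$ uniform indices classically, and keep each draw of a remaining index with probability $\lambda_e/\tau_0$. This takes $3\Lambda\sqrt M$ queries in expectation. ∎

## B Market reductions

*Proof of Lemma 2.* Let $\zeta=\varepsilon/3$ and $\mu=\zeta^2/(4n)=\varepsilon^2/(36n)$. Add a good $0$ and an agent $0$. Agent $0$ owns $\zeta$ of each original good and values only good $0$. Each original agent keeps $(1-\zeta)\omega_{ij}$ of good $j$ and receives $1/n$ of good $0$, which it does not value. As in [4], split every agent into copies with the same valuations, one for each good it owns. The result is a simple market.

Take a solution with deficit at most $\mu$ and merge the copies. This does not increase the deficit, because copies share $\beta_i$. Normalize $\|p\|_1=1$, including good $0$. Write $B_i'$ for the modified incomes and $B_i$ for the original ones.

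For agent $0$ we have $p_0\ge\beta_0u_0\ge\zeta(1-p_0)-\mu$, so $p_0\ge\zeta/4$. Each original agent therefore has $B_i'\ge\zeta/(4n)$, that is, $\mu\le\zeta B_i'$. It follows that
$$\beta_iu_i(x_i)\ge(1-\zeta)B_i',\qquad \langle p,x_i\rangle\le1-\sum_{k\ne i}\beta_ku_k(x_k)\le B_i'+\mu\le(1+\zeta)B'_i .$$

Delete agent $0$ and good $0$, and multiply $x_i$ by $\frac{(1-\zeta)B_i}{(1+\zeta)B_i'}$. This factor is at most one because $B_i'\ge(1-\zeta)B_i$, so (a) holds. The new bundle costs at most $B_i$, which is (b). Finally, $\beta_iu_i\ge\frac{(1-\zeta)^2}{1+\zeta}B_i\ge(1-\varepsilon)B_i$, which is (c). ∎

*Proof of Lemma 3.* The coordinates of (1) read
$$(t+1)P_j=y_j+\sum_iy_{ij},\qquad \sum_j\alpha_{ij}Q_iy_{ij}=tB_i-Q_i^2+w_i.\tag{5}$$
The first gives (a). Since $\alpha_{ij}Q_i=P_j-s_{ij}<P_j$, we have $\beta_i\ge Q_i^2$. Hence
$$(t+1)\beta_iu_i(x_i)\ge\sum_j\alpha_{ij}Q_iy_{ij}\Big(1-\frac{s_{ij}}{P_j}\Big)\ge tB_i-Q_i^2-\sum_jw_{ij}.$$
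Thus $B_i-\beta_iu_i\le(B_i+Q_i^2+\sum_jw_{ij})/(t+1)$. By (2), these nonnegative bounds sum to at most $2|z|^2/t$. Each agent has a good with $\alpha_{ij}=1/2$, so $Q_i\le2|P|$. Therefore $|z|^2\le5d\|p\|_1$, and the claim follows. ∎

## C Convergence guarantees for the sampled dynamics

In Lemmas C.1–C.3, the state is safe and $\kappa\in(0,1]$ satisfies $D(\kappa)\le4$. Set
$$r=\max_er_e,\qquad \hat u_e=\hat a_e/\sqrt{r_e},\qquad \Gamma=\sum_e\lambda_e\hat u_e\hat u_e^\top,\qquad \|\phi\|_\lambda^2=\sum_e\lambda_e\phi_e^2 .$$

We use three elementary facts. Since $\|x\|_S^2=x^\top Jx$ and $S\succeq H$, Cauchy–Schwarz gives
$$\|J^{-1}x\|_S^2=\|J^{-\top}x\|_S^2=x^\top J^{-1}x\le\|x\|_{S^{-1}}^2\le\|x\|_{H^{-1}}^2.\tag{6}$$
Since $\sum_ew_e\hat a_e\hat a_e^\top=I$, every $\phi\in\mathbb R^E$ satisfies
$$\Big|\sum_ew_e\phi_e\hat a_e\Big|^2\le\sum_ew_e\phi_e^2.\tag{7}$$
Finally, suppose $\mu_l\ge0$, $\sum_l\mu_lx_lx_l^\top\preceq I$ and $Y$ is symmetric. From $(x^\top Yx)^2\le|x|^2|Yx|^2$ we get
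$$\sum_l\mu_l(x_l^\top Yx_l)^2\le\max_l|x_l|^2\,\|Y\|_F^2.\tag{8}$$

**Lemma C.1** (The rates are spread out). *We have*
$$\langle\Gamma,G\rangle\ge0.89\,r\|\Gamma\|_F^2,\qquad \|G\|_F\le r\|\Gamma\|_F,\qquad |\lambda|\le\|\Gamma\|_F\le9,\qquad \|\lambda\|_1\le9\sqrt d .$$

*Proof.* First,
$$\|\Gamma\|_F^2=\sum_{e,e'}\lambda_e\lambda_{e'}\langle\hat u_e,\hat u_{e'}\rangle^2\ge|\lambda|^2 .$$
Let $\Gamma_0$ be the part of $\Gamma$ coming from constraints with $r_e<0.9r$. Its trace is at most $M\,0.9^q\|\lambda\|_\infty\le0.01\|\Gamma\|_F$. The first two claims now follow from $0.9r(\Gamma-\Gamma_0)\preceq G\preceq r\Gamma$.

If $r\ge1/2$, the first claim gives $\|\Gamma\|_F\le\|G\|_F/0.445\le9$. If $r<1/2$, then $\|\Gamma\|_F\le M2^{-q}\le1$. Lastly, $\|\lambda\|_1=\mathrm{tr}\,\Gamma\le\sqrt d\,\|\Gamma\|_F$. ∎

The entries of a batch are correlated, because they share the vectors $g_l$. The next lemma shows that this costs only a constant factor in variance.

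**Lemma C.2** (Batch fluctuations). *For a $\kappa$-batch $\xi$ and a fixed $\phi\in\mathbb R^E$:*

1. *With probability at least $1-4^{-q}$, $\tilde\lambda\le11\lambda$ entrywise, and hence $|\tilde\lambda|\le99$.*
2. *$\mathrm{Var}\langle\phi,\xi\rangle\le C\|\phi\|_\lambda^2$.*
3. *With probability at least $1-2^{-q}$, $|\langle\phi,\xi-\lambda\rangle|\le Cq(\|\phi\|_\lambda+\|\phi\|_\infty)$.*

*Proof.* Let $Z$ be the standard Gaussian $K\times d$ matrix with rows $H^{1/2}g_l$. Then $\tilde\lambda_e=\lambda_e\psi(Z\hat u_e)$, where $\psi(x)=|x|^{2q}/\mathbb EY^q$ and $Y\sim\chi^2_K$.

For integers $p\ge1$ we have $K^p\le\mathbb EY^p\le K^p\exp(2p^2/K)$. With $K=4q^3$, both $\psi(Z\hat u_e)$ and $|\nabla\psi(Z\hat u_e)|$ therefore have $L^{2q}$ norm at most $\mathrm e$. Their maxima over $E$ have $L^{2q}$ norm at most $M^{1/(2q)}\mathrm e\le2\mathrm e$. Markov's inequality gives claim 1.

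Let $f(Z)=\langle\phi,\tilde\lambda\rangle$. Its derivative in a direction $B$ with $\|B\|_F=1$ has absolute value at most
$$\max_e|\nabla\psi(Z\hat u_e)|\sum_e\lambda_e|\phi_e||B\hat u_e|\le\max_e|\nabla\psi(Z\hat u_e)|\;\|\phi\|_\lambda\,\|\Gamma\|^{1/2}.$$
The Maurey–Pisier inequality [31] states that $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}$ for $p\ge2$ and smooth functions of a standard Gaussian. Taking $p=2$ gives $\mathrm{Var}f\le C\|\phi\|_\lambda^2$. Taking $p=2q$ gives $|f-\mathbb Ef|\le C\sqrt q\|\phi\|_\lambda$ except with probability $4^{-q}$.

Given $Z$, the variance of $\langle\phi,\xi\rangle$ is $\sum_e\tilde\lambda_e\phi_e^2$, whose mean is $\|\phi\|_\lambda^2$. This proves claim 2. On the event of claim 1, Bernstein's inequality for Poisson sums gives
$$|\langle\phi,\xi-\tilde\lambda\rangle|\le C(\sqrt q\|\phi\|_\lambda+q\|\phi\|_\infty)$$
except with probability $4^{-q}$. A union bound proves claim 3. ∎

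Define the potentials
$$\Psi_1=\sum_{e\in E}r_e^q,\qquad \Psi_2=\sum_{k\in V}w_k^{-q}.$$
Primes denote values after an exact update.

**Lemma C.3** (One update). *Let $\kappa$ be calibrated. There is an event $\mathcal G$ of probability at least $1-3M2^{-q}$ on which the update is a state and*
$$|\sigma_e|\le\tfrac1{100q}\ \ (e\in E),\qquad w_k'\ge\tfrac12w_k\ \ (k\in V),\qquad \|\xi\|_1\le Cq\sqrt d,\qquad W'\le W+\sqrt d .$$
*Moreover,*
$$\mathbb E[\Psi_1'\,1_{\mathcal G}]\le\Psi_1+M5^q,\qquad \mathbb E[\Psi_2'\,1_{\mathcal G}]\le\Psi_2 .$$

*Proof.*

**Step 1: the step is small in every constraint.** By (1),
$$\delta=J^{-1}\Big(\theta\sum_e\xi_e\bar a_e+f\Big),\qquad f=\sum_{k\in V}\nu_k\bar a_k-h\sum_ew_e\bar a_e+hz .$$
Using (2), (7), $w_k\ge1/4$ and $S\succeq H+I$, we get $\|f\|_{S^{-1}}\le2\eta+2h\sqrt W\le4\eta$. Put $A_1=(\gamma^\top J^{-1}\gamma)^{1/2}\le4$. By (6),
$$\|\mathbb E\delta\|_S\le\theta A_1+4\eta\le5\theta,\qquad \langle\gamma,\mathbb E\delta\rangle\ge\theta A_1^2-4\eta A_1.\tag{9}$$

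Let $x$ be any $\bar a_e$ or $c_i$, so that $\|x\|_{S^{-1}}^2\le10$. Then $\langle x,\delta-\mathbb E\delta\rangle=\theta\langle\phi,\xi-\lambda\rangle$, where $\phi_e=\langle H^{1/2}J^{-\top}x,\hat a_e\rangle$. By (6), $\|\phi\|_\infty\le10$ and $\|\phi\|_\lambda^2\le10\|G\|\le40$.

Apply Lemma C.2(3) to all these vectors $\phi$ and to the all-ones vector. Let $\mathcal G$ be the event that all the resulting bounds hold. On $\mathcal G$, for small $\theta_0$,
$$|\sigma_e|,\ |\langle c_i,\delta\rangle|\le Cq\theta\le\frac1{100q},\qquad \|\xi\|_1\le Cq\sqrt d.\tag{10}$$

**Step 2: the new weights.** Put $\rho_i=\langle c_i,\delta\rangle^2$ for agents $i\in V$, and $\rho_e=0$ for all other constraints. On $\mathcal G$, direct expansion of $P^2/Q$ gives the exact identity
$$t'F(z')=t'F(z)+t'F'(z)\delta-\sum_i(\rho_i/Q_i')\mathbf 1_i .$$
The definition of $\delta$ gives
$$\sum_e\big(y_e(1-\sigma_e)+\Delta_e/s_e\big)a_e=t'F(z)+t'F'(z)\delta+z'.$$
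Compare these with (1) and use $s'_e=(1+\sigma_e)s_e$. For every $e\in E$,
$$w_e'=w_e(1-\sigma_e^2)+\Delta_e(1+\sigma_e)-\rho_e.\tag{11}$$
By (10) and (11), the update is a state with $w_k'\ge w_k/2$. Also $W'\le W+2\|\Delta\|_1\le W+\sqrt d$.

**Step 3: second moments.** Let $\Sigma=\mathbb E[S^{1/2}\delta\delta^\top S^{1/2}]$ and $U=S^{1/2}J^{-1}H^{1/2}$. By (6), $\|U\|\le1$. By Lemma C.2(2), the covariance of $S^{1/2}\delta$ is at most $C\theta^2UGU^\top$ in the semidefinite order. Together with (9), this gives $\|\Sigma\|_F\le C\theta^2$. Consequently,
$$\sum_e\lambda_e\,\mathbb E\sigma_e^2\le\|G\|_F\|\Sigma\|_F\le C\theta^2.\tag{12}$$

Apply (8) with $Y=\Sigma$ to three families: the vectors $S^{-1/2}\bar a_e$ with weights $w_e$, the vectors $\sqrt{w_k}S^{-1/2}\bar a_k$ with unit weights, and the vectors $S^{-1/2}c_i$ with unit weights. We obtain
$$\sum_ew_e(\mathbb E\sigma_e^2)^2+\sum_{k\in V}(w_k\mathbb E\sigma_k^2)^2+\sum_i(\mathbb E\rho_i)^2\le C\theta^4.\tag{13}$$
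Put $\chi_e=\hat a_e^\top\Gamma\hat a_e$ and $A_2=\sqrt r\,\|\Gamma\|_F\le C$. Applying (8) with $Y=\Gamma$ gives
$$\sum_ew_e\chi_e^2\le A_2^2.\tag{14}$$

**Step 4: the potential $\Psi_2$.** On $\mathcal G$, equation (11) gives
$$\frac{w_k'}{w_k}\ge\Big(1+\frac{\nu_k}{2w_k}\Big)\Big(1-\sigma_k^2-\frac{\rho_k}{w_k}\Big).$$
Both factors are within $1/(2q)$ of one, so
$$(w_k')^{-q}\le w_k^{-q}-q\,w_k^{-q-1}\big(\nu_k/4-2w_k\sigma_k^2-2\rho_k\big).$$
The right side is nonnegative outside $\mathcal G$ as well. Sum over $k$, take expectations, and use Cauchy–Schwarz, (13) and the definition of $\nu$:
$$\mathbb E[\Psi_2'1_{\mathcal G}]\le\Psi_2-q\Big(\sum_kw_k^{-2q-2}\Big)^{1/2}\big(\eta/4-C\theta^2\big)\le\Psi_2 .$$

**Step 5: expanding $\Psi_1$.** Work on $\mathcal G$. We have $H'=\sum_ew'_e(1+\sigma_e)^{-2}\bar a_e\bar a_e^\top$. By (11), each coefficient is at least $w_e(1-2\sigma_e)+0.99\theta\xi_e-2\rho_e$. Hence $H^{-1/2}H'H^{-1/2}\succeq I+X$, where $X=X_1-X_2-X_3$ and
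$$X_1=0.99\theta\sum_e\xi_e\hat a_e\hat a_e^\top,\qquad X_2=2\sum_ew_e\sigma_e\hat a_e\hat a_e^\top,\qquad X_3=2\sum_i\rho_i\hat a_i\hat a_i^\top .$$
By (10), $\|X_2\|\le0.02/q$ and $0\preceq X_3\preceq(0.01/q)I$. Since $X_1\succeq0$, we get $X\succeq-(0.03/q)I$.

Let $\tau_e=\hat u_e^\top(I+X)^{-1}\hat u_e-1$. The identities $(I+X)^{-1}-I=-(I+X)^{-1}X=-X+X(I+X)^{-1}X$ give
$$\tau_e\le0.04/q,\qquad |\tau_e|\le2|X\hat u_e|,\qquad \tau_e\le-\hat u_e^\top X\hat u_e+2|X\hat u_e|^2 .$$
Moreover,
$$r_e'/r_e\le(1+\tau_e)(1+\sigma_e)^{-2}\le\exp(\tau_e-2\sigma_e+2\sigma_e^2)\le\exp(0.1/q).\tag{15}$$

If $D(\kappa)<1$, then $\kappa=1$ and $r^{q+1}\le\|G\|_F<1$. In this case (15) gives $\Psi_1'\le M5^q$, and we are done.

Assume from now on that $D(\kappa)\ge1$. Raise (15) to the power $q$ and use $\exp(x)\le1+x+x^2$ for $x\le1$:
$$(r_e'/r_e)^q\le1-q\big(2\sigma_e+\hat u_e^\top X\hat u_e\big)+Cq^2\big(\sigma_e^2+|X\hat u_e|^2\big).$$
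Multiply by $\lambda_e$, sum over $e$, and use $X_3^2\preceq X_3$. On $\mathcal G$ we obtain
$$\kappa(\Psi_1'-\Psi_1)\le-qL+Cq^2R,\tag{16}$$
where
$$L=2\langle\gamma,\delta\rangle+\langle\Gamma,X_1-X_2\rangle,\qquad R=\sum_e\lambda_e\sigma_e^2+\langle\Gamma,X_1^2+X_2^2+X_3\rangle .$$
These formulas define $L$ and $R\ge0$ outside $\mathcal G$ too.

**Step 6: the first-order term.** By Cauchy–Schwarz and (14),
$$\mathbb E\langle\Gamma,X_2\rangle=2\sum_ew_e\chi_e\,\mathbb E\sigma_e\le2A_2\|\mathbb E\delta\|_H .$$
Lemma C.1 gives $\mathbb E\langle\Gamma,X_1\rangle\ge0.88\,\theta A_2^2$. With (9),
$$\mathbb EL\ge\theta\big(2A_1^2-2A_1A_2+0.88A_2^2\big)-8\eta(A_1+A_2).$$
Let $A^2=A_1^2+A_2^2$. The quadratic form is at least $A^2/4$, because $1.75\cdot0.63>1$. Also $1\le D(\kappa)^2\le A_1^2+10A_2^2$, so $A^2\ge1/10$. Since $\eta=\theta/400$,
$$\mathbb EL\ge\theta A^2/4-12\eta A\ge\theta A^2/8\ge\theta/80.\tag{17}$$

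**Step 7: the remainder.** For a unit vector $u$, apply Lemma C.2(2) to each coordinate of $X_1u$:
$$\mathbb E|X_1u|^2\le\theta^2|Gu|^2+C\theta^2\sum_e\lambda_er_e\langle\hat a_e,u\rangle^2\le C\theta^2\,u^\top Gu .$$
Hence $\mathbb E\langle\Gamma,X_1^2\rangle\le C\theta^2\langle\Gamma,G\rangle\le C\theta^2$.

By (7), $X_2^2\preceq4\sum_ew_e\sigma_e^2\hat a_e\hat a_e^\top$. Then (13), (14) and $w_i\ge1/4$ give
$$\mathbb E\langle\Gamma,X_2^2+X_3\rangle\le4\sum_ew_e\chi_e\,\mathbb E\sigma_e^2+2\sum_i\chi_i\,\mathbb E\rho_i\le C\theta^2 .$$
Together with (12), this shows that $\mathbb ER\le C\theta^2$.

Finally, $L=\sum_e\lambda_e\big(2\sigma_e+\hat u_e^\top(X_1-X_2)\hat u_e\big)$, so $L^2\le C\|\lambda\|_1R$. Therefore
$$\big|\mathbb E[L\,1_{\mathcal G^c}]\big|\le C\theta d^{1/4}(3M2^{-q})^{1/2}\le\theta/160 .$$
Combining this with (16) and (17),
$$\kappa\,\mathbb E[(\Psi_1'-\Psi_1)1_{\mathcal G}]\le-q\theta/160+Cq^2\theta^2\le0 .\qquad∎$$

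*Proof of Theorem 4.* Since $hT\ge2q$, we have $(1+h)^T\ge\exp(q)\ge2t_*$. So at most $T$ updates are made.

An allowed replacement preserves the support of $y$. It increases each of $\Psi_1$, $\Psi_2$ and $W$ by a factor of at most $\exp(1/(2T))$.

Let $\mathcal A_\ell$ be the event that each of the first $\ell$ updates starts at a safe state and satisfies its event $\mathcal G$. Initially, $\Psi_1\le M5^q$ and $\Psi_2\le d2^q$. Lemma C.3 and induction give
$$\mathbb E[\Psi_1^{(\ell)}1_{\mathcal A_\ell}]\le2(\ell+1)M5^q,\qquad \mathbb E[\Psi_2^{(\ell)}1_{\mathcal A_\ell}]\le2d\,2^q .$$

On $\mathcal A_\ell$ we have $W\le\sqrt{\mathrm e}\,(d+T\sqrt d)\le\bar W$. An unsafe state must then have $\Psi_1>10^q$ or $\Psi_2>4^q$. By Markov's inequality and a union bound, the probability that some state is unsafe or some event $\mathcal G$ fails is $O(T^2M2^{-q})\le0.01$. Otherwise, each update adds at most $\|\xi\|_1\le Cq\sqrt d$ entries to the support of $y$. ∎

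## D Implementation details

**Lemma D.1** (Calibration). *At a safe state, a calibrated $\kappa$ can be found with probability $1-O(q2^{-q})$, using $O(q^2)$ batches and $O(q^2)$ further linear solves. On success, every batch drawn has $D(\kappa)\le4$.*

*Proof.* Suppose $D(\kappa)\le4$. Draw independent $\kappa$-batches $\xi,\xi'$ and standard Gaussians $\zeta_e$. Put $g=H^{-1}\sum_e\sqrt{\xi_e}\,\zeta_e\bar a_e$ and
$$Y_1=\Big\langle\sum_e\xi_e\bar a_e,\;J^{-1}\sum_e\xi_e'\bar a_e\Big\rangle,\qquad Y_2=\sum_e\xi_e'\langle\bar a_e,g\rangle^2 .$$
Then $\mathbb E(Y_1+Y_2)=D(\kappa)^2$. We show that the variance is $O(1)$.

Lemma C.2(2) says that $\mathrm{Cov}(\xi)\preceq C\,\mathrm{diag}(\lambda)$. Expanding around the means, every matrix $\mathsf K$ satisfies
$$\mathrm{Var}(\xi^\top\mathsf K\xi')\le C\Big(\|\mathsf K\lambda\|_\lambda^2+\|\mathsf K^\top\lambda\|_\lambda^2+\sum_{e,e'}\lambda_e\lambda_{e'}\mathsf K_{ee'}^2\Big).$$

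For $Y_1$, take $\mathsf K_{ee'}=\bar a_e^\top J^{-1}\bar a_{e'}$. By (6), the first two terms are at most $\|G\|\,\gamma^\top J^{-1}\gamma$, and the third is at most $\|G\|_F^2$.

Given the batches, $Y_2$ is a nonnegative quadratic form in Gaussians. Its conditional second moment is thus at most three times the square of its conditional mean. That mean is $\xi^\top\mathsf K\xi'$ with $\mathsf K_{ee'}=\langle\hat a_e,\hat a_{e'}\rangle^2$. Here $0\le\mathsf K_{ee'}\le100$, $(\mathsf K\lambda)_e\le40$ and $\lambda^\top\mathsf K\lambda\le16$, so all three terms are again bounded.

A median of $O(q)$ averages of $O(1)$ copies therefore estimates $D(\kappa)^2$ within $1/2$, except with probability $2^{-q}$. We allow a further numerical error of $1/2$.

Start with $\kappa=2^{-5q}$, where $D(\kappa)\le\sum_e\lambda_e(\sqrt{r_e}+r_e)\le14M10^q\kappa\le1$. Stop if the estimate is at least $2$ or if $\kappa=1$. In either case $\kappa$ is calibrated. Otherwise $D(\kappa)^2\le3$, so doubling $\kappa$ preserves $D(\kappa)\le4$. There are at most $5q+1$ rounds. ∎

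In the last lemma, "poly" means a fixed polynomial in $d$, $t_*$ and $T$.

**Lemma D.2** (Inexact solves). *At a safe state with $t\le t_*$, the matrices $H$ and $J$ are nonsingular M-matrices, and they and their inverses have norm at most poly. Solving all systems to a sufficiently small inverse-polynomial accuracy has the following effects.*

1. *The law of a batch with $D(\kappa)\le4$ changes by at most $4^{-q}$ plus any desired inverse polynomial, in total variation.*
2. *With high probability, the calibration estimates change by at most $1/2$.*
3. *On $\mathcal G$, the computed update is a replacement allowed by Theorem 4.*

*Proof.* The off-diagonal entries of $a_ea_e^\top$ and of $F'(z)$ are nonpositive. With (4), this makes $H$ and $J$ nonsingular M-matrices. By (2),
$$H\succeq\mathrm{diag}(w_k/z_k^2)\succeq I/(4\bar W),$$
and $S\succeq I$ gives $\|J^{-1}\|\le1$.

The second equation in (5) implies $y_i\le Q_i+\sum_jy_{ij}$. Together with the first, it gives $\|y\|_1\le2(t+1)\|z\|_1\le\mathrm{poly}$. Let $s=\min_es_e$. Since $1\le|a_e|^2\le2$ and $r_e\le10$,
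$$\frac1{10s^2}\le\|H\|\le\frac{2\|y\|_1}s .$$
Hence $s\ge1/(20\|y\|_1)\ge1/\mathrm{poly}$. This bound covers the coordinates $z_k=s_k$, so $\|H\|$, $\|J\|$ and all $|\bar a_e|$ are at most poly. With high probability, all right-hand sides are also at most poly. Theorem 1 thus yields any inverse-polynomial absolute error $\epsilon$ in the solutions, which gives claim 2.

An error $\epsilon$ in each $g_l$ changes $\tilde\lambda_e^{1/(2q)}$ by at most $\epsilon|\bar a_e|$. On the event $|\tilde\lambda|\le99$ of Lemma C.2, the rates therefore change by at most $\epsilon\cdot\mathrm{poly}$ in $\ell_1$ norm. This bounds the total variation distance between the Poisson vectors and proves claim 1. It also keeps the Euclidean norm of the computed rates below $100$.

Finally, the computed triple satisfies (1) exactly, because its entries $y'_k$ are defined by that equation. On $\mathcal G$, the exact update has
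$$s_e'\ge s/2,\qquad y_{ij}'\ge y_{ij}/2,\qquad y_k'=w'_k/z'_k\ge1/\mathrm{poly}.$$
An error $\epsilon$ in $\delta$ changes $s_e'$ and $y'_k$ by at most $\epsilon\cdot\mathrm{poly}$, and changes $y'_{ij}$ by at most $\epsilon\,y_{ij}\cdot\mathrm{poly}$. For small enough inverse-polynomial $\epsilon$, all relative changes are below $1/(10qT)$. This proves claim 3. ∎
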